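\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=260mm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Which transformations can be estimated from compressed signals?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study registration without reconstruction. Each of $J$ sensors takes non-adaptive linear measurements of an arbitrary signal of length $N$, using shared randomness. A decoder must select, from a given family of orthogonal transformations, one that nearly maximizes the correlation between the signals. Consider two sensors and any finite family in which each candidate wins by a fixed margin on some input. We prove that polylogarithmically many measurements suffice at every fixed accuracy if and only if the family has quasi-polynomial size and its correlations are approximate multipliers of one tight frame, with symbols of polylogarithmic variance. A thresholding decoder then succeeds. The main step holds for any finite family of bounded quadratic forms: at fixed accuracy, an $m$-row linear sketch with an arbitrary decoder yields such a frame with variance $O(m^2)$. For a finite group $G$ and fixed small accuracy, we show that the optimal number of measurements per sensor is $1+\sqrt{d/J}$, up to a power of $\log(NJ|G|)$, where $d$ is the largest dimension of an irreducible invariant subspace.
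\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed compressed sensing saves measurements when the signals in a network share a support \cite{Duarte}. Images from neighbouring cameras do so only after an unknown geometric transformation has been undone. Fawzi, To\v{s}i\'c and Frossard \cite{FTF} proposed Joint Thresholding (JT), which searches for the support and the transformations together. For $S$-sparse signals with $l$ independent candidate transformations per sensor, their guarantee needs order $S\log l$ measurements per sensor. When all translations are candidates, this is the cost of decoding each signal alone. They close by suggesting that correlation estimation be separated from reconstruction, an approach also pursued in \cite{TF}. This leads to a basic question: for which transformations is the geometry cheaper to measure than the signals, and by how much? The known answers concern particular families. Shifts can be found from a few Fourier samples under assumptions on the signal \cite{ERW,OEYS}, and shift distances have dedicated linear sketches \cite{CM,AGMP}. At the other extreme, $O(\sqrt N)$ measurements suffice to evaluate any bounded quadratic form to constant accuracy \cite{GS}. To our knowledge, no criterion was available for a general family, or for a general group.

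In this paper we give such a criterion, with no sparsity assumption on the signals. We attach to a finite candidate set $\cT$ a number $\nu$ that measures how well one tight frame diagonalizes all its correlations. For two sensors, a fixed accuracy and an identifiable set $\cT$, the optimal number of measurements lies between order $\sqrt\nu+\log|\cT|$ and order $\nu\log|\cT|\log^2N$, with a change of accuracy between the two bounds (Theorem \ref{thm:main}). The lower bound covers all sensing matrices and all decoders, and both powers of $\nu$ occur. For groups and any number of sensors, we determine the optimum up to logarithmic factors (Theorem \ref{thm:group}). With two sensors it is polylogarithmic for translations, about $N^{1/4}$ for rotations of spherical images, and about $N^{1/2}$ for delay--Doppler shifts. Unlike those of \cite{FTF}, our sensing matrices depend on the family and share randomness. We show that independent Gaussian matrices cannot achieve the same bounds.

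Our upper bounds adapt ideas from data streams. Random rescaling followed by the selection of large entries is precision sampling \cite{AKO}, and exact $\ell_2$ samplers are due to \cite{JW}. Crouch and McGregor \cite{CM} combined such sampling with the Fourier transform, which is the idea behind the case of translations. The number $\nu$ is an optimized, real-valued version of the variance of classical shadows in quantum tomography \cite{HKP}; see \cite{West} for shadows built from group representations. The main new ingredient is the converse (Lemma \ref{lem:linear}), which extracts a frame from an arbitrary sketch. It plays for quadratic forms the role that the equivalence of sketching and embedding \cite{AKR} plays for norms.

\section{Problem formulation}\label{sec:problem}

There are $J\ge2$ sensors. Sensor $j$ observes $y_j\in\R^N$ and sends $s_j=A_jy_j\in\R^M$ to the decoder, where $M\ge1$. The signals are arbitrary, subject to the normalization $\frac1J\sum_j\|y_j\|^2\le1$.

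We are given a set $\cT$ of candidate vectors $T=(T_1,\dots,T_J)$ of orthogonal matrices, with $T_1=I$. It is finite unless stated otherwise. The \emph{score} of $T$ is the average correlation of the aligned signals:
\begin{equation}\label{eq:score}
\Psi_y(T)=\avg_{j\ne k}\;T_j^\top y_j\cdot T_k^\top y_k,
\qquad\text{so that}\qquad
|\Psi_y(T)|\le\avg_{j\ne k}\|y_j\|\|y_k\|\le\frac1J\sum_j\|y_j\|^2 .
\end{equation}
For $J=2$ this is the cross-correlation $T_2y_1\cdot y_2$. Put $n=JN$ and $z=J^{-1/2}(y_1,\dots,y_J)\in\R^n$. Then $\|z\|\le1$ and
\[
\Psi_y(T)=z^\top Q_Tz,
\]
where the symmetric matrix $Q_T$ has zero diagonal blocks and off-diagonal blocks $T_jT_k^\top/(J-1)$. By Eq.(\ref{eq:score}), $\|Q_T\|\le1$.

A \emph{scheme} consists of random matrices $(A_1,\dots,A_J)$, with any joint law independent of the signals, and a measurable decoder. The decoder sees the measurements and all the randomness of the scheme, and returns $\widehat T\in\cT$. Its \emph{regret} is $\max_{T}\Psi_y(T)-\Psi_y(\widehat T)$. Our problem is to determine
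\[
M_\epsilon(\cT)=\min\{M:\text{ some scheme has expected regret at most $\epsilon$ for every }\|z\|\le1\}.
\]
If the true transformation beats the others by a margin $\gamma$, such a scheme returns it with probability at least $1-\epsilon/\gamma$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. $P_V$ is the orthogonal projector on $V$. Logarithms are natural, and $C$ is a large absolute constant that may change from line to line.

\section{Thresholding algorithms}\label{sec:alg}

Commuting symmetric matrices are diagonal in one basis. We relax this property by allowing a redundant frame. Let $\cQ$ be a finite set of symmetric $n\times n$ matrices of norm at most 1. Consider a law $\mu$ of a random pair $(f,c)\in\R^n\times\R^{\cQ}$ such that $f$ ranges over a tight frame:
\begin{equation}\label{eq:frame}
\|f\|^2=n,\qquad \E\,ff^\top=I .
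\end{equation}
The matrix $\E[c_Qff^\top]$ is called the frame multiplier with symbol $c_Q$. We define the \emph{frame variance} $\nu_\delta(\cQ)$ as the infimum of the numbers $\nu\ge1$ for which some such law satisfies
\begin{equation}\label{eq:nu}
\big\|\E[c_Qff^\top]-Q\big\|\le\delta,\qquad \E[c_Q^2ff^\top]\preceq\nu I\qquad\text{for all }Q\in\cQ .
\end{equation}
For $\cQ=\{Q_T\}$ we write $\nu_\delta(\cT)$ and $c_T$. A commuting family has $\nu_0=1$. In general $\nu_0\le|\cQ|$. To see this, pick $Q'\in\cQ$ uniformly, then a uniform vector $e$ of an orthonormal eigenbasis of $Q'$, with eigenvalue $\lambda$, and set $f=\sqrt n\,e$ and $c_Q=|\cQ|\lambda\mathbf 1_{Q=Q'}$.

For $z\neq0$, let $\mu_z$ be the probability law with density $(f\cdot z)^2/\|z\|^2$ with respect to $\mu$. Under $\mu_z$, the symbol $c_Q$ has mean within $\delta$ of $z^\top Qz/\|z\|^2$ and second moment at most $\nu$. Samples from $\mu_z$ therefore estimate all the scores at once. Algorithm \ref{alg:ft} obtains these samples by thresholding.

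\begin{algorithm}[ht]
\caption{Frame Thresholding (FT)}\label{alg:ft}
\textbf{Input:} a law $\mu$ satisfying Eq.(\ref{eq:frame}), integers $M$ and $K=K_1K_2$\\
\textbf{Output:} a candidate $\widehat T$
\begin{algorithmic}
\STATE $\mathbf{1.}$ Let $\Gamma_i$ be the points of a unit-rate Poisson process on $[0,32Kn]$. For each $i$, draw independently $(f_i,c_i)\sim\mu$ and $a_i\sim\cN(0,I_M/M)$. Use the sensing matrices
\[
[A_1|\cdots|A_J]=A=\sum_i\Gamma_i^{-1/2}a_if_i^\top .
\]
\STATE $\mathbf{2.}$ At the decoder, form $s=J^{-1/2}\sum_js_j=Az$.
\STATE $\mathbf{3.}$ List the $K$ indices with the largest $|a_i\cdot s|$, in decreasing order of this value. (If there are fewer than $K$ points, return any candidate.)
\STATE $\mathbf{4.}$ Split the list into $K_2$ groups of size $K_1$. Return the $T$ that maximizes the median of the group averages of $c_{i,T}$.
\end{algorithmic}
\end{algorithm}

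For groups it is better to sample invariant subspaces than single vectors. Suppose that $\R^N=\bigoplus_\omega V_\omega$ is an orthogonal decomposition, and that every component of every candidate preserves each $V_\omega$. Algorithm \ref{alg:bt} applies a common random filter, which commutes with the transformations, before independent Gaussian measurements. It uses the thresholding function
\[
\psi(q)=\frac{\sign(q)}{\log 2}\,\min\{(|q|-1)_+,1\}.
\]
This function is 2-Lipschitz, bounded by 2 and zero on $[-1,1]$. Since $\int_1^\infty\psi(q)q^{-2}dq=1$, it satisfies
\begin{equation}\label{eq:psi}
\int_0^1\psi(a/u)\,du=a\qquad\text{for }|a|\le1 .
\end{equation}

\begin{algorithm}[ht]
\caption{Block Thresholding (BT)}\label{alg:bt}
\textbf{Input:} invariant subspaces $V_\omega$, integers $M$ and $R$\\
\textbf{Output:} a candidate $\widehat T$
\begin{algorithmic}
\STATE $\mathbf{1.}$ For each $i=(r,\omega)$ with $1\le r\le R$, draw an independent uniform $U_i\in(0,1)$, common to all sensors. Let $v_j\in\R^{RN}$ have the blocks $v_{j,i}=U_i^{-1/2}P_{V_\omega}y_j\in V_\omega$.
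\STATE $\mathbf{2.}$ Sensor $j$ sends $s_j=B_jv_j$, where the $B_j$ are independent $M\times RN$ matrices with i.i.d.\ $\cN(0,1/M)$ entries.
\STATE $\mathbf{3.}$ At the decoder, compute $w_j=B_j^\top s_j$ and $\widehat q_i(T)=\avg_{j\ne k}T_j^\top w_{j,i}\cdot T_k^\top w_{k,i}$.
\STATE $\mathbf{4.}$ Return the $T$ that maximizes $\widehat\Psi(T)=\frac1R\sum_i\psi(\widehat q_i(T))$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Arbitrary candidate sets}

A candidate that is never clearly the best may be irrelevant to the decoder. For the general lower bound, and only there, we therefore assume the following:
\begin{itemize}
\item The set $\cT$ is \emph{$\gamma$-identifiable}: for each $T\in\cT$ there is $b_T\in\R^n$ with $\|b_T\|\le1$ and
\begin{equation}\label{eq:ident}
b_T^\top Q_Tb_T\ge b_T^\top Q_{T'}b_T+\gamma\qquad\text{for all }T'\in\cT\setminus\{T\}.
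\end{equation}
\end{itemize}
For $J=2$, it is enough that the transforms $T_2b$ of one unit signal $b$ be at mutual distance at least $\sqrt{2\gamma}$. One then takes $b_T=(b,T_2b)/\sqrt2$.

The analysis rests on two lemmas. The first says that thresholding returns exact samples.

\begin{lem}\label{lem:sample}
Let $z\ne0$, $0<\delta\le1/2$, $K\ge10/\delta$ and $M\ge CK\delta^{-1}\log^2(nK/\delta)$. There is an event of probability at least $1-\delta$, conditionally on which the $K$ pairs $(f_i,c_i)$ listed in step 3 of FT are i.i.d.\ with law $\mu_z$.
\end{lem}
Appendix A contains the proof. The second lemma says that every linear sketch gives rise to a frame.

\begin{lem}[From sketches to frames]\label{lem:linear}
Let $\cQ$ be any finite set of symmetric $n\times n$ matrices of norm at most 1. Let $0<\eta\le1/10$ and $\kappa=24\log(1/\eta)$. Suppose that $A$ is a random $m\times n$ matrix and that $D_Q:\R^m\to[-1,1]$ are random measurable functions, possibly depending on $A$, with
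\[
\big|\E D_Q(Az)-z^\top Qz\big|\le\eta\qquad\text{for all }Q\in\cQ,\ \|z\|\le1 .
\]
Then $\nu_{26\kappa\eta}(\cQ)\le(13\kappa m)^2$.
\end{lem}
Appendix B contains the proof. The bound depends neither on $n$ nor on $|\cQ|$, and the decoders need not be continuous. Together, the two lemmas show that any linear sketch of quadratic forms can be replaced by sampling in a frame, at the price of a loss in accuracy, a squaring of the size and logarithmic factors. We can now state the main result.

\begin{thm}[Measurements needed for registration]\label{thm:main}
Let $\cT$ be finite and $\gamma,\delta\in(0,1/2]$.
\begin{enumerate}
\item We have
\[
M_{8\delta}(\cT)\le C\delta^{-3}\,\nu_\delta(\cT)\,\log(|\cT|/\delta)\,\log^2(JN/\delta),
\]
and FT achieves this bound whenever it is smaller than $N$.
\item If $\cT$ is $\gamma$-identifiable and $\epsilon=\gamma^4\delta^3/C$, then
\[
M_\epsilon(\cT)\ge\frac{\sqrt{\nu_\delta(\cT)}+\log|\cT|}{C_{\gamma,\delta}\,J},
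\]
where $C_{\gamma,\delta}$ depends only on $\gamma$ and $\delta$.
\end{enumerate}
\end{thm}
Appendix C contains the proof.

In the guarantee of \cite{FTF}, the candidate set enters only through $\log|\cT|$. Theorem \ref{thm:main} identifies a second cost, $\nu$, which comes from the incompatibility of the candidates. For a bounded number of sensors, these two costs determine the answer up to a polynomial and a factor $\log^2N$. Below, ``polylogarithmic'' means bounded by a power of $\log N$ for large $N$, where the power may depend on the accuracy.

\begin{cor}[Characterization]\label{cor:char}
Fix $J$ and $\gamma>0$, and let $\cT_N$ be finite $\gamma$-identifiable sets in dimension $N\to\infty$. The following are equivalent:
\begin{enumerate}
\item For every fixed $\epsilon>0$, $M_\epsilon(\cT_N)$ is polylogarithmic.
\item For every fixed $\delta>0$, $\nu_\delta(\cT_N)$ and $\log|\cT_N|$ are polylogarithmic.
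\item For every fixed $\epsilon>0$, FT with a suitable frame has expected regret at most $\epsilon$ with polylogarithmic $M$.
\end{enumerate}
\end{cor}
\begin{proof}
Part 2 of Theorem \ref{thm:main} gives $1\Rightarrow2$, part 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.
\end{proof}

\subsection{Groups and large networks}

For groups we can close the polynomial gap and find the dependence on $J$. The upper bound comes from BT.

\begin{lem}\label{lem:block}
Suppose that all components of all candidates belong to a set of $l$ orthogonal matrices preserving each $V_\omega$, and that $\dim V_\omega\le d$ for all $\omega$. Let $0<\epsilon\le1/2$, $\Lambda=\log(NJl/\epsilon)$ and $R=\lceil\Lambda/\epsilon^3\rceil$. If $M\ge C\epsilon^{-7}\Lambda^3(1+\sqrt{d/J})$, then BT has expected regret at most $C\epsilon$.
\end{lem}
Appendix D contains the proof. The lower bound says that registration fails when the aligned row spaces of the sensors barely overlap.

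\begin{lem}\label{lem:converse}
Consider any scheme and a subspace $V\subset\R^N$ of dimension $d\ge200JM$. Let $g=(g_1,\dots,g_J)$ be a random element of a compact set $\cT$, independent of the scheme, whose components are independent and preserve $V$. Put $F_j=g_j^\top P_V(\text{row space of }A_j)$ and $E_j=\sum_{k\ne j}F_k$. If
\[
\big\|\E\,g_j|_V\big\|_F\le\frac{\sqrt d}{20}\qquad\text{and}\qquad\E\tr(P_{F_j}P_{E_j})\le\frac1{100}\qquad\text{for all }j\ge2,
\]
then the expected regret exceeds $1/8$ for some $\|z\|\le1$.
\end{lem}
Appendix E contains the proof.

\begin{thm}[Square-root law]\label{thm:group}
Let $G$ be a closed subgroup of $O(N)$ and $\cT=\{I\}\times G^{J-1}$. Let $d$ be the largest dimension of an irreducible $G$-invariant subspace of $\R^N$. For $0<\epsilon\le1/8$, let $l$ be the size of an $\epsilon/4$-net of $G$ in operator norm that contains $I$. (For a finite group one may take $l=|G|$.) Then
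\[
\frac1{20}\sqrt{\frac dJ}\;\le\;M_\epsilon(\cT)\;\le\;C\epsilon^{-7}\log^3(NJl/\epsilon)\left(1+\sqrt{\frac dJ}\right).
\]
\end{thm}
\begin{proof}
Restricting the candidates to the net lowers the best score by at most $\epsilon/2$. Decompose $\R^N$ into orthogonal irreducible subspaces and apply Lemma \ref{lem:block} with $\epsilon/C$ in place of $\epsilon$. This gives the upper bound.

Now suppose $JM^2\le d/400$. Let $V$ be irreducible of dimension $d$, and let $g_2,\dots,g_J$ be Haar distributed. The matrix $\E g_j|_V$ is the projector on the fixed vectors of $V$, which is zero as $d>1$. For $W\subset V$, the matrix $\E g_j^\top P_Wg_j$ is symmetric and commutes with $G$. Its eigenspaces are invariant, so
\begin{equation}\label{eq:schur}
\E\,g_j^\top P_Wg_j=\frac{\dim W}{d}\,P_V .
\end{equation}
Hence $\E\tr(P_{F_j}P_{E_j})\le JM^2/d$, and Lemma \ref{lem:converse} applies.
\end{proof}

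The number of candidates grows exponentially with $J$. Even so, the cost per sensor falls as $J^{-1/2}$, up to the logarithmic factor, until it is polylogarithmic. Some design of the sensors is necessary for this. Suppose the $A_j$ are independent Gaussian matrices and $G$ is the group of cyclic shifts, for which $d\le2$. Taking $V=\R^N$ gives $\|\E g_j\|_F=1$ and $\E\tr(P_{F_j}P_{E_j})\le JM^2/N$. By Lemma \ref{lem:converse}, these sensors need $M\ge\frac1{20}\sqrt{N/J}$ to reach regret $1/8$ on arbitrary signals.

\section{Examples}\label{sec:examples}

In this section the accuracy $\epsilon\le1/8$ is fixed.

\subsection{Global transformations}

Theorem \ref{thm:group} gives the following orders, up to a factor $O(\log^3(NJ))$.
\begin{center}
\begin{tabular}{lcc}
\hline
Transformations & $d$ & $M_\epsilon$\\
\hline
Cyclic translations of a signal or an image & $\le2$ & $1$\\
Rotations of spherical images of degree $\le B$, $N=(B+1)^2$ & $2B+1$ & $1+N^{1/4}/\sqrt J$\\
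Delay, Doppler shift and phase on $\mathbb C^p$, $N=2p$ & $N$ & $1+\sqrt{N/J}$\\
Maps $t\mapsto at+b$ on zero-mean signals on $\mathbb Z_p$, $N=p-1$ & $N$ & $1+\sqrt{N/J}$\\
\hline
\end{tabular}
\end{center}
Here $p$ is an odd prime. In the second row, the irreducible subspaces are the spaces of spherical harmonics. A rotation by an angle $\theta$ acts within $B\theta$ of the identity, so $l\le(CB/\epsilon)^3$. The third row is the standard irreducible representation of the Heisenberg group of order $p^3$. The fourth is irreducible because the action is doubly transitive.

\subsection{Local motion}

Let $\cG\ni I$ be any set of $l$ permutations of the pixels of a periodic square image, each of which moves every pixel by at most $r\ge2$ along each axis. Let $\cT=\{I\}\times\cG^{J-1}$. No group structure is assumed. We claim that
\[
M_\epsilon(\cT)=O\big((1+r/\sqrt J)\log^3(NJl)\big).
\]
Let $w=\lceil Cr/\epsilon^2\rceil$. If $w^2\ge N$, apply Lemma \ref{lem:block} with one block. Otherwise, define the isometry $Fy=(w^{-1}y|_W)_W$, where $W$ runs over all $w\times w$ windows. For $g\in\cG$, let $\widetilde g$ act on each window by a permutation that agrees with $g$ on the pixels that stay in the window. A given pixel enters or leaves at most $4rw$ windows, so $\|Fg-\widetilde gF\|^2\le8r/w$. Replacing $(y_j,g)$ by $(Fy_j,\widetilde g)$ thus changes every score by at most $\epsilon/4$. Lemma \ref{lem:block} with $d=w^2$ proves the claim.

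The term $r/\sqrt J$ is needed for some such $\cG$. Take a prime $p\in(r^2/2,r^2]$, let the affine group of $\mathbb Z_p$ act on $p$ pixels of an $r\times r$ square, and apply Theorem \ref{thm:group}.

\subsection{Sparse signals}

We now return to the model of \cite{FTF}, for an orthonormal dictionary.

\begin{cor}\label{cor:sparse}
Fix $0<a\le1$. Let $\cG$ be a set of $l$ permutations of an orthonormal basis. Let $y_1$ have a support $\Delta$ of size $S$, and let $y_j$ have support $T_j^*\Delta$ with $T_j^*\in\cG$ for $j\ge2$. Assume that the nonzero coefficients have magnitudes in $[a/\sqrt S,1/\sqrt S]$, and that $|g\Delta\cap g'\Delta|\le a^8S/2$ for distinct $g,g'\in\cG$. For $0<\beta<1/2$, all the $T_j^*$ can be found exactly, with probability at least $1-\beta$ and polynomially many arithmetic operations, from
\begin{enumerate}
\item $M=O(\log^3(Nl)\log(J/\beta))$, if $\cG$ is a group of cyclic translations and the coefficients are positive;
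\item $M=O(\sqrt S\log^2N\log(lJ/\beta))$, for any $\cG$ and any signs.
\end{enumerate}
\end{cor}
\begin{proof}
1. For the pair $(y_1,y_j)$, the true score is at least $a^2$ and every other score is at most $a^2/2$. Use two-sensor BT with expected regret at most $a^2/8$, all sensors $j\ge2$ playing the role of the second sensor. Each $T_j^*$ is found with probability at least $3/4$. Take a majority over $O(\log(J/\beta))$ independent repetitions.

2. Apply Lemma \ref{lem:sample} independently to each $y_j$, with $\delta=1/20$ and with $f/\sqrt N$ a uniform atom. We get $K$ i.i.d.\ atoms per sensor, and each atom of the support has probability in $[a^2/S,1/(a^2S)]$. Count the pairs $(\varphi,\varphi')$ of samples from sensors $1$ and $j$ with $g\varphi=\varphi'$, and multiply the count by $S/K^2$. The mean is at least $a^4$ if $g=T_j^*$, and at most $a^4/2$ otherwise. Only pairs that share a sample are correlated, so the variance is at most $a^{-4}(S/K^2+2/K)$. With $K=O(\sqrt S)$, the error is below $a^4/5$ with probability at least $3/4$. Take medians over $O(\log(lJ/\beta))$ repetitions.
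\end{proof}

The guarantee for JT needs $M$ of order at least $\eta^{-2}\log l$, where the thresholding gap $\eta$ of \cite{FTF} is at most $S^{-1/2}$ here. After the registration step above, what remains is a common-support problem. For positive coefficients, \cite[Theorem 4.1]{FTF} applies to any further Gaussian measurements with $|\cT|=1$.

\subsection{Both powers of $\nu$ occur}

Let $J=2$, and identify a candidate with its second component.

\emph{The power $1/2$.} Take the affine group in the table. It is $1/28$-identifiable, with the signal $b=(3,-1,-2,0,\dots,0)/\sqrt{14}$. Suppose that Eq.(\ref{eq:nu}) holds with $\delta\le1/2$. Since $Q_T^2=I$, taking traces gives $\E[c_Tf^\top Q_Tf]\ge n/2$ and $\E c_T^2\le\nu$. Write $f=(f_1,f_2)$. By Eq.(\ref{eq:schur}), the average over $T$ of $(f^\top Q_Tf)^2$ is $4\|f_1\|^2\|f_2\|^2/N\le n^2/N$. The Cauchy--Schwarz inequality now gives $\nu\ge N/4$. Hence $M_\epsilon=O(\sqrt{\nu_\delta}\log^3N)$.

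\emph{The power $1$.} Take $l$ independent Haar rotations $O_1,\dots,O_l\in SO(N)$, with $C\le l\le\sqrt N$. With high probability they map a fixed unit vector to nearly orthogonal vectors, so the set is $1/2$-identifiable. For $2M\times N$ matrices $A,B$ of norm at most 1, let
\[
\Xi(A,B)^2=\sum_{i=1}^l\|AO_iB^\top\|_F^2 .
\]
Then $\E\Xi^2\le4lM^2/N$, and $\Xi$ is 1-Lipschitz in $(O_i)$ for the Frobenius norm. It therefore exceeds its mean by $t$ with probability at most $e^{-Nt^2/C}$ \cite[Theorem 5.17]{Meckes}. As $\Xi$ is a seminorm in each of $A$ and $B$, its supremum is at most twice its maximum over two $1/4$-nets of size at most $9^{2MN}$. With high probability, therefore,
\[
\sup_{A,B}\ \Xi(A,B)^2/l\le C(M^2/N+M/l).
\]
The left side bounds $\E\tr(P_{F_2}P_{E_2})$ for every scheme, when $V=\R^N$ and $g_2$ is uniform among the $O_i$. Also, $\|l^{-1}\sum_iO_i\|_F^2$ has mean $N/l$. With probability at least $1/2$ over the family, Lemma \ref{lem:converse} thus gives $M_\epsilon\ge l/C\ge\nu_\delta/C$.

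\section{Conclusion}\label{sec:conclusion}

For a bounded number of sensors and an identifiable candidate set, two quantities decide whether registration is possible from polylogarithmically many linear measurements: the number of candidates and their frame variance. Whenever it is possible, thresholding in a suitable frame achieves it. For groups, the cost per sensor is $1+\sqrt{d/J}$ up to logarithmic factors.

The general characterization is tight only up to a polynomial, and Section \ref{sec:examples} shows that neither power of $\nu$ can be improved. We have not optimized the dependence on the accuracy, and we give no efficient way to find a good frame for a general family. Like JT, BT searches all of $\cT$ to obtain the gain $J^{-1/2}$. It remains open whether this gain is available in polynomial time, and what the corresponding theory is for nonlinear encoders.

\section*{Appendix A: Proof of Lemma \ref{lem:sample}}

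The list does not change when $z$ is rescaled, so let $\|z\|=1$. Put
\[
v_i=\Gamma_i^{-1/2}f_i\cdot z,\qquad\xi_i=v_i^{-2}\in(0,\infty],\qquad\widetilde a_i=\sign(v_i)a_i,
\]
with $\sign(0)=1$ here. The $\widetilde a_i$ are i.i.d.\ $\cN(0,I_M/M)$ marks, independent of the $(\Gamma_i,f_i,c_i)$. We have $s=\sum_i\xi_i^{-1/2}\widetilde a_i$, and the list is formed from the values $|\widetilde a_i\cdot s|$.

By the mapping theorem, the points $(\xi_i,f_i,c_i)$ with $\xi_i<\infty$ form a Poisson process of intensity
\[
\mathbf 1\{\xi(f\cdot z)^2\le32Kn\}\;d\xi\,d\mu_z(f,c).
\]
Call a point \emph{large} if $\xi_i\le32K$. Since $(f\cdot z)^2\le n$, the indicator equals 1 in this range. Hence, given the point process $\{(\xi_i,\widetilde a_i)\}$, the marks $(f_i,c_i)$ of the large points are i.i.d.\ with law $\mu_z$. That process determines the list, its order, and the event $\mathcal E$ that the list consists of $K$ large points. It remains to prove $\mathbb P(\mathcal E)\ge1-\delta$.

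Let $\delta'=\delta/5$. The $\xi_i$ have intensity at most 1 on $(0,\infty)$. Each of the following statements fails with probability at most $\delta'$:
\begin{itemize}
\item There are at most $32Kn/\delta'$ points, by Markov's inequality.
\item No $\xi_i$ is smaller than $\delta'$.
\item $\sum_{\xi_i\ge\delta'}1/\xi_i\le\beta^2:=(1+\log(32Kn/\delta'))/\delta'$, by Markov's inequality. Indeed, the points with $\xi_i\le32Kn$ contribute at most the logarithm to the mean, and the others contribute at most 1.
\item At least $K$ points have $\xi_i\le2K$, by Chebyshev's inequality and $2/K\le\delta'$.
\end{itemize}
When all four hold, $\|v\|\le\beta$. Let $\tau=(32K)^{-1/2}\le\beta$. Given $v$, the concentration of inner products under a Gaussian matrix \cite[Lemma 4.1]{FTF} yields
\[
\mathbb P(|a_i\cdot s-v_i|\ge\tau)\le2\exp\big(-M\tau^2/(C\beta^2)\big).
\]
By the assumption on $M$ and a union bound, all these errors are below $\tau$, except with probability $\delta'$. In that case at least $K$ points have $|a_i\cdot s|\ge3\tau$, while every point that is not large has $|a_i\cdot s|\le2\tau$. Thus $\mathcal E$ holds. \qed

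\section*{Appendix B: Proof of Lemma \ref{lem:linear}}

We smooth the decoders with Gaussian noise and build the symbols from their Hessians. The covariance of the noise is chosen by duality. There are five steps.

\begin{enumerate}
\item \emph{Gaussian inputs.} Let $\phi_Q(u)=\kappa D_Q(u/\sqrt\kappa)$, so that $|\phi_Q|\le\kappa$. As an estimate of $z^\top Qz$, $\phi_Q(Az)$ has bias at most $\kappa\eta$ if $\|z\|^2\le\kappa$. Otherwise its bias is at most $2\|z\|^2\le18e^{\|z\|^2/24}$.

Let $z\sim\cN(0,\Sigma')$ be independent of the sketch, where $\Sigma'$ has eigenvalues $\lambda_i$ and trace at most 2. Then $\E e^{\|z\|^2/12}=\prod_i(1-\lambda_i/6)^{-1/2}\le\sqrt2$. The second case thus contributes at most $18\sqrt2e^{-\kappa/24}\le26\eta\le\kappa\eta$. With $\beta=2\kappa\eta$, we obtain
\begin{equation}\label{eq:gauss}
\big|\E\phi_Q(Az)-\tr(Q\Sigma')\big|\le\beta .
\end{equation}

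\item \emph{Duality.} Consider all laws of $(f,c)$, not necessarily satisfying Eq.(\ref{eq:frame}), for which the matrices
\[
E=\E\,ff^\top,\qquad\widehat Q=\E\,c_Qff^\top,\qquad W_Q=\E\,c_Q^2ff^\top\qquad(Q\in\cQ)
\]
are finite. The resulting tuples form a convex set, since laws can be mixed. We claim that one of them satisfies
\begin{equation}\label{eq:primal}
\|E\|+\frac1\beta\max_Q\|Q-\widehat Q\|+\frac1{(\kappa m)^2}\max_Q\|W_Q\|\le13 .
\end{equation}
The left side is the maximum of
\[
\mathcal L=\tr(Y_0E)+\frac1\beta\sum_Q\tr\big(X_Q(Q-\widehat Q)\big)+\frac1{(\kappa m)^2}\sum_Q\tr(Y_QW_Q)
\]
over symmetric matrices $X_Q$ and positive semidefinite matrices $Y_0,Y_Q$ such that
\[
\tr Y_0\le1,\qquad\sum_Q\|X_Q\|_1\le1,\qquad\sum_Q\tr Y_Q\le1 .
\]
This dual set is convex and compact, and $\mathcal L$ is affine in each group of variables. By the minimax theorem \cite{Sion}, the infimum over laws and the maximum over the dual set can be exchanged. It therefore suffices to fix a dual point and to find a law with $\mathcal L\le12.5$.

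\item \emph{Linearizing the decoders.} Put
\[
\Sigma=\frac13\Big(Y_0+\sum_QY_Q+\frac In\Big),\qquad\tr\Sigma\le1 .
\]
Only the row space of $A$ matters, since a change of basis of this space can be absorbed in the decoders. We may thus assume that $A$ has at most $m$ rows and that $A\Sigma A^\top=I$. In particular $\|A\|^2\le3n$, so all expectations below are finite.

Fix the sketch, and let $\zeta$ be a standard Gaussian vector in its output space. The function $\bar\phi_Q(u)=\E_\zeta\phi_Q(u+\zeta)$ is smooth with bounded derivatives, and
\[
\nabla^2\bar\phi_Q(u)=\E_\zeta\big[(\zeta\zeta^\top-I)\phi_Q(u+\zeta)\big].
\]
For symmetric $H$, the variance of $\zeta^\top H\zeta$ is $2\|H\|_F^2$. By the Cauchy--Schwarz inequality, $\|\nabla^2\bar\phi_Q(u)\|_F\le\sqrt2\kappa$ for every $u$.

Write $X_Q=\|X_Q\|_1(X^+-X^-)$ with $X^\pm\succeq0$ and $\tr X^\pm\le1$. For $t\in[0,1]$, let $u_t$ be a centred Gaussian vector with covariance $A((1-t)X^-+tX^+)A^\top$. Define
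\[
H_Q=\frac12\int_0^1\E_{u_t}\nabla^2\bar\phi_Q(u_t)\,dt,\qquad\text{so that}\qquad\|H_Q\|_F\le\kappa .
\]
Gaussian interpolation gives
\[
\E_{u_1}\bar\phi_Q(u_1)-\E_{u_0}\bar\phi_Q(u_0)=\tr\big((X^+-X^-)A^\top H_QA\big).
\]
The vectors $u_1+\zeta$ and $u_0+\zeta$ have the laws of $Az$ for $z\sim\cN(0,\Sigma+X^+)$ and $z\sim\cN(0,\Sigma+X^-)$ respectively. Averaging over the sketch and applying Eq.(\ref{eq:gauss}) twice, we get
\begin{equation}\label{eq:bias}
\tr\big(X_Q(Q-\E A^\top H_QA)\big)\le2\beta\|X_Q\|_1 .
\end{equation}

\item \emph{The law.} Draw the sketch and then $\zeta$, and set
\[
f=\frac{A^\top\zeta}{\sqrt m},\qquad c_Q=\frac m2\big(\zeta^\top H_Q\zeta-\tr H_Q\big).
\]
For symmetric $H$ and $B\succeq0$, Wick's formula gives
\begin{align*}
\E\big[(\zeta^\top H\zeta-\tr H)\zeta\zeta^\top\big]&=2H,\\
\E\big[(\zeta^\top H\zeta-\tr H)^2\zeta^\top B\zeta\big]&=2\|H\|_F^2\tr B+8\tr(H^2B)\le10\|H\|_F^2\tr B .
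\end{align*}
Since $Y_0\preceq3\Sigma$ and $\tr(A\Sigma A^\top)\le m$, the first term of $\mathcal L$ is at most 3. The first identity gives $\widehat Q=\E A^\top H_QA$, so the second term is at most 2 by Eq.(\ref{eq:bias}). The second identity and $\sum_QY_Q\preceq3\Sigma$ give
\[
\sum_Q\tr(Y_QW_Q)\le\frac m4\cdot10\kappa^2\sum_Q\E\tr(AY_QA^\top)\le7.5\,\kappa^2m^2 .
\]
Hence $\mathcal L\le12.5$, and Eq.(\ref{eq:primal}) is proved.

\item \emph{Normalization.} Take a law satisfying Eq.(\ref{eq:primal}). Weight it by $\|f\|^2/(13n)$ and map $(f,c)$ to $(\sqrt nf/\|f\|,13c)$. For each vector $e$ of an orthonormal eigenbasis of $I-E/13\succeq0$, with eigenvalue $\lambda$, add a mass $\lambda/n$ at $(\sqrt n\,e,0)$. The new measure satisfies Eq.(\ref{eq:frame}), and taking traces shows that its total mass is 1. Its multipliers are still the matrices $\widehat Q$, and $\|\widehat Q-Q\|\le13\beta=26\kappa\eta$. Its second-moment matrices are $13W_Q\preceq(13\kappa m)^2I$. \qed
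\end{enumerate}

\section*{Appendix C: Proof of Theorem \ref{thm:main}}

The first step proves the upper bound. The other two prove the two terms of the lower bound.

\begin{enumerate}
\item \emph{Upper bound.} Choose $\mu$ satisfying Eq.(\ref{eq:nu}) with $\nu=2\nu_\delta$. Let $K_1=\lceil8\nu_\delta/\delta^2\rceil$ and $K_2=\lceil8\log(|\cT|/\delta)\rceil$. If $K>n$, the claimed bound exceeds $N$, and the sensors can send their signals. Otherwise the bound meets the requirement of Lemma \ref{lem:sample}. We may assume $z\ne0$.

Condition on the event of that lemma. By Chebyshev's inequality, each group average is within $2\delta$ of $z^\top Q_Tz/\|z\|^2$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-K_2/8}\le\delta/|\cT|$. Overall, the regret is at most $4\delta$ with probability at least $1-2\delta$. It never exceeds 2, so its mean is at most $8\delta$.

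\item \emph{Registration evaluates every score.} Take a scheme with expected regret at most $\epsilon$. It is a linear sketch of $z$ with $JM$ rows. By linearity, we can run its decoder on any known shift and rescaling of $z$. On an input of norm at most $\rho$, rescaling gives an expected regret of at most $\epsilon\rho^2$.

Let $h(u)=\max_Tu^\top Q_Tu$ and $\lambda=6/\gamma$. For $\|z\|\le1$, $u=z+\lambda b_T$ and $T'\ne T$, Eq.(\ref{eq:ident}) gives $u^\top(Q_T-Q_{T'})u\ge\lambda^2\gamma-4\lambda-2>0$. Therefore
\begin{equation}\label{eq:ends}
h(z+\lambda b_T)=z^\top Q_Tz+2\lambda Q_Tb_T\cdot z+\lambda^2b_T^\top Q_Tb_T .
\end{equation}
Fix a reference candidate $T^0$. To evaluate the score of $T$, we follow $h$ along a segment. Let
\[
L=\lceil\epsilon^{-1/2}\rceil,\qquad\theta=\frac\lambda L(b_T-b_{T^0}),\qquad u_t=z+\lambda b_{T^0}+t\theta\quad(t=0,\dots,L).
\]
Then $\|\theta\|\le2\lambda/L$ and $\|u_t\|\le2\lambda$. Let $Q^{(t)}$ be the matrix of the candidate returned on $u_t$, and let $r_t=h(u_t)-u_t^\top Q^{(t)}u_t$. We have $r_t\ge0$ and $\E r_t\le4\lambda^2\epsilon$. Put $\beta_t=2Q^{(t)}\theta\cdot u_t$, so that $|\beta_t|\le8\lambda^2/L$. Using $h(u_{t+1})\ge u_{t+1}^\top Q^{(t)}u_{t+1}$ and $h(u_t)\ge u_t^\top Q^{(t+1)}u_t$, we find
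\[
\beta_t-\|\theta\|^2-r_t\le h(u_{t+1})-h(u_t)\le\beta_{t+1}+\|\theta\|^2+r_{t+1}.
\]
Summing over $t$ gives
\[
\E\Big|h(u_L)-h(u_0)-\sum_{t<L}\beta_t\Big|\le\frac{20\lambda^2}L+4(L+1)\lambda^2\epsilon\le32\lambda^2\sqrt\epsilon .
\]
Each $\beta_t$ is an affine function of $z$ whose coefficients the decoder knows. With Eq.(\ref{eq:ends}), we obtain a number $\alpha$ and a vector
\[
w=2\sum_{t<L}Q^{(t)}\theta+2\lambda(Q_{T^0}b_{T^0}-Q_Tb_T),\qquad\|w\|\le8\lambda,
\]
both computable from the measurements, such that
\[
\E\big|z^\top Q_Tz-\alpha-z\cdot(Q_{T^0}z+w)\big|\le32\lambda^2\sqrt\epsilon .
\]
Let $B$ be an independent matrix with $p=\lceil1/\epsilon\rceil$ rows and i.i.d.\ $\cN(0,1/p)$ entries. Append $Bz$ and $BQ_{T^0}z$ to the sketch; these rows do not depend on $T$. Given $w$, the quantity $Bz\cdot(BQ_{T^0}z+Bw)$ is an unbiased estimate of $z\cdot(Q_{T^0}z+w)$, with variance at most $2(9\lambda)^2/p$. Add $\alpha$ and clip the result to $[-1,1]$.

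We now have a sketch with $m=JM+2p$ rows that estimates each $z^\top Q_Tz$ with mean absolute error at most $\eta=35\lambda^2\sqrt\epsilon=1260\sqrt\epsilon/\gamma^2$. For $\epsilon=\gamma^4\delta^3/C$ we have $\eta\le1/10$ and $26\kappa\eta\le\delta$. Lemma \ref{lem:linear} gives
\[
\sqrt{\nu_\delta(\cT)}\le13\kappa(JM+2p)\le C_{\gamma,\delta}JM .
\]

\item \emph{The number of candidates.} We use a channel capacity argument, as in \cite{PW}. Let $T$ be uniform in $\cT$, let $\Sigma=\E b_Tb_T^\top$, and let $e\sim\cN(0,(\gamma/24)^2\Sigma)$ be independent of $T$. With probability at least $3/4$, $\|e\|\le\gamma/12$. In that case $u=b_T+e$ has norm at most 2, and $T$ wins on $u$ by at least $\gamma-6\|e\|\ge\gamma/2$. The decoder then errs with probability at most $8\epsilon/\gamma\le1/4$. It thus finds $T$ with probability at least $1/2$.

For a fixed sketch matrix $A$, the signal $Ab_T$ has second moment $A\Sigma A^\top$. The Gaussian noise $Ae$ has covariance $(\gamma/24)^2A\Sigma A^\top$, of rank at most $JM$. Fano's inequality and the capacity of the Gaussian channel give
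\[
\frac12\log|\cT|-\log2\le\frac{JM}2\log\Big(1+\frac{576}{\gamma^2}\Big).
\]
Together with step 2, this proves the lower bound. \qed
\end{enumerate}

\section*{Appendix D: Proof of Lemma \ref{lem:block}}

Let $p_\omega=\frac1J\sum_j\|P_{V_\omega}y_j\|^2$, so that $\sum_\omega p_\omega\le1$. For $i=(r,\omega)$, put
\[
e_i=\frac1J\sum_j\|v_{j,i}\|^2=\frac{p_\omega}{U_i},\qquad q_i(T)=\avg_{j\ne k}T_j^\top v_{j,i}\cdot T_k^\top v_{k,i}.
\]
By Eq.(\ref{eq:score}), $|q_i(T)|\le e_i$. The score is the sum of the scores of the invariant blocks, so Eq.(\ref{eq:psi}) gives $\E\frac1R\sum_i\psi(q_i(T))=\Psi_y(T)$. Call $i$ \emph{regular} if $e_i\le1/\epsilon$. The expected number of other indices is at most $\epsilon R$. Let
\[
X(T)=\frac1R\sum_{i\text{ regular}}\psi(q_i(T)),\qquad\text{so that}\qquad|\E X(T)-\Psi_y(T)|\le2\epsilon .
\]

\begin{enumerate}
\item \emph{Sampling error.} The summands of $X$ are independent. We symmetrize with random signs $\varepsilon_i$. By the contraction inequality \cite[Theorem 4.12]{LT}, removing a Lipschitz function that vanishes at 0 costs at most twice its Lipschitz constant. Thus
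\[
\E\max_T|X(T)-\E X(T)|\le\frac CR\avg_{j\ne k}\E\max_{T_j,T_k}\Big|\sum_{i\text{ regular}}\varepsilon_i\,T_j^\top v_{j,i}\cdot T_k^\top v_{k,i}\Big| .
\]
Each inner maximum has at most $l^2$ terms. We apply the sub-Gaussian maximal inequality, Jensen's inequality and the bound $\avg_{j\ne k}\|v_{j,i}\|^2\|v_{k,i}\|^2\le e_i^2$. As $\E[e_i^2\mathbf 1_{e_i\le1/\epsilon}]\le p_\omega/\epsilon$, the right side is at most
\[
\frac CR\Big(\Lambda\,\E\sum_{i\text{ regular}}e_i^2\Big)^{1/2}\le C\sqrt{\frac\Lambda{R\epsilon}}\le C\epsilon .
\]

\item \emph{Measurement error.} There are at most $RN$ indices. With probability at least $1-\epsilon$, all $U_i\ge\epsilon/(RN)$. Also, $\E\sum_ie_i\mathbf 1_{U_i\ge\epsilon/(RN)}\le R\log(RN/\epsilon)$. Hence $\sum_ie_i\le CR\Lambda/\epsilon$ with probability at least $1-2\epsilon$.

Condition on the $U_i$. Splitting $B_j$ along $v_j$ and its orthogonal complement, we can write
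\[
w_j=\chi_jv_j+\sigma_jP_{v_j^\perp}\zeta_j=\alpha_jv_j+\sigma_j\zeta_j,
\]
where the $\zeta_j$ are independent standard Gaussian vectors, independent of the measurements, and
\[
\chi_j=\frac{\|s_j\|^2}{\|v_j\|^2},\qquad\sigma_j=\frac{\|s_j\|}{\sqrt M},\qquad\alpha_j=\chi_j-\sqrt{\frac{\chi_j}M}\,\frac{\zeta_j\cdot v_j}{\|v_j\|}.
\]
If $v_j=0$, we take $\chi_j=\alpha_j=1$. Otherwise $M\chi_j$ is chi-squared with $M$ degrees of freedom. So with probability at least $1-\epsilon$, all $j$ satisfy $\chi_j\le2$ and $|\alpha_j-1|\le C\sqrt{\Lambda/M}\le1$. On these events,
\begin{equation}\label{eq:sigma}
\sigma^2:=\frac1J\sum_j\sigma_j^2\le\frac2M\sum_ie_i\le\frac{C\Lambda^2}{\epsilon^4M}.
\end{equation}

Now condition also on the measurements, and expand $\widehat q_i(T)-q_i(T)$ into three terms.
\begin{itemize}
\item The term due to the factors $\alpha_j\alpha_k-1$ is at most $Ce_i\sqrt{\Lambda/M}$ in absolute value.
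\item The cross term is $2\avg_{j\ne k}\alpha_j\sigma_k\,T_j^\top v_{j,i}\cdot T_k^\top\zeta_{k,i}$. It is linear in $\alpha\in[0,2]^J$, so it suffices to bound it for each fixed $\alpha\in\{0,2\}^J$. It is then a centred Gaussian variable of variance at most $64\sigma^2e_i/J$.
\item The noise term is $\avg_{j\ne k}\sigma_j\sigma_k\,T_j^\top\zeta_{j,i}\cdot T_k^\top\zeta_{k,i}$. The matrix of this quadratic form has trace zero, Frobenius norm at most $2\sigma^2\sqrt d/J$ and operator norm at most $2\sigma^2/J$. By the Hanson--Wright inequality, its absolute value exceeds $C\sigma^2(\sqrt{dt}+t)/J$ with probability at most $2e^{-t}$.
\end{itemize}
There are at most $RN(2l)^J$ triples $(i,T,\alpha)$. We take a union bound at the level $t=CJ\Lambda$. Except with a further probability $\epsilon$, all regular $i$ and all $T$ satisfy
\[
|\widehat q_i(T)-q_i(T)|\le C\left(\frac1\epsilon\sqrt{\frac\Lambda M}+\sigma\sqrt{\frac\Lambda\epsilon}+\sigma^2\Big(\sqrt{\frac{d\Lambda}J}+\Lambda\Big)\right)\le\epsilon .
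\]
The last inequality follows from Eq.(\ref{eq:sigma}) and the assumption on $M$.

\item \emph{Regret.} The events of step 2 hold together with probability at least $1-4\epsilon$. When they do, $\psi(\widehat q_i(T))=\psi(q_i(T))=0$ whenever $e_i<1/2$. Hence
\[
\max_T|\widehat\Psi(T)-X(T)|\le\frac2R\,\#\{i\text{ not regular}\}+\frac{2\epsilon}R\,\#\{i:e_i\ge1/2\}.
\]
The right side has mean at most $6\epsilon$. The regret is at most $2\max_T|\widehat\Psi(T)-\Psi_y(T)|$, and it never exceeds 2. With step 1, its mean is at most $C\epsilon$. \qed
\end{enumerate}

\section*{Appendix E: Proof of Lemma \ref{lem:converse}}

Let $x,n_1,\dots,n_J$ be independent $\cN(0,P_V/d)$ vectors, independent of $g$ and of the scheme. Set $y_j=\frac12g_j(x+n_j)$. Suppose that the expected regret is at most $1/8$ on the whole unit ball. We bound $\E\Psi_y(\widehat T)$ from both sides.

\begin{enumerate}
\item \emph{Lower bound on the score.} The energy $Z=\frac1J\sum_j\|y_j\|^2$ has mean $1/2$ and variance at most $1/(2d)$. When $Z>1$, the regret is at most $2Z\le8(Z-1/2)^2$. The average regret is therefore at most $1/8+4/d$. Since $\E\Psi_y(g)=1/4$ and $d\ge400$,
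\begin{equation}\label{eq:achieved}
\E\Psi_y(\widehat T)\ge\frac18-\frac4d>0.1 .
\end{equation}

\item \emph{Reduction to a trace.} Fix all the randomness of the scheme and a pair $j\ne k$. By symmetry we may assume $j\ge2$. The corresponding term of $\Psi_y(\widehat T)$ is $\frac14(x+n_j)\cdot O(x+n_k)$, where $O$ is the compression to $V$ of $g_j^\top\widehat T_j\widehat T_k^\top g_k$. In particular $\|O\|\le1$.

Let $F=\sum_iF_i$, which has dimension at most $JM$. The measurements, and hence $O$, are determined by $g$ and by the projections of $x,n_1,\dots,n_J$ on $F$. Conditionally on these data, the components orthogonal to $F$ keep their Gaussian law. The conditional mean of $(x+n_j)\cdot O(x+n_k)$ is therefore
\[
P_F(x+n_j)\cdot OP_F(x+n_k)+\frac1d\tr\big((P_V-P_F)O\big).
\]
Its expectation is at most $\frac1d\E\tr O+3JM/d$.

\item \emph{Information on $g_j$.} Let $Y=(s_i,g_i)_{i\ne j}$, and let $\mathrm I$ denote mutual information. The variable $Y$ is independent of $g_j$, and $s_j$ is independent of $g$. The chain rule and data processing give
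\[
\mathrm I(g_j;s_j,Y)\le\mathrm I\big(s_j;(s_i)_{i\ne j}\,\big|\,g\big)\le\mathrm I\big(P_{F_j}(x+n_j);P_{E_j}x\,\big|\,g\big).
\]
The last quantity is the mean over $g$ of
\[
-\frac12\log\det\Big(I-\frac12P_{F_j}P_{E_j}P_{F_j}\Big)\le\frac12\tr(P_{F_j}P_{E_j}).
\]
Now $O=(g_j|_V)^\top O'$, where $O'$ is a contraction of $V$ determined by $(s_j,Y)$. If $g_j$ were independent of $(s_j,Y)$, we would have $\frac1d\E\tr O\le\|\E g_j|_V\|_F/\sqrt d\le1/20$. Since $|\tr O|\le d$, Pinsker's inequality shows that the true value is larger by at most $\sqrt{2\,\mathrm I(g_j;s_j,Y)}$. We average over the scheme, using the concavity of the square root, and then over the pairs:
\[
\E\Psi_y(\widehat T)\le\frac14\Big(\frac1{20}+\frac1{10}+\frac3{200}\Big)<0.05 .
\]
This contradicts Eq.(\ref{eq:achieved}). \qed
\end{enumerate}

\end{document}
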